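\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{Deciding the Identifiability of Unknown Parameters and Functions in Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid differential equation models contain unknown constants and unknown functions, and a fitted term can be interpreted only if the data determine it. Existing uniqueness results treat special functional forms or individual models. We give a necessary and sufficient condition for general rational ODE models with hidden states and any number of unknown constants and functions, observed from all initial states near a generic one. When the functions have a bounded number of arguments, we reduce this condition in polynomial time to ordinary parameter identifiability. In particular, identifiability up to finitely many alternatives can be decided in randomized polynomial time, as it can for models without unknown functions. We also show where this stops. With an unbounded number of arguments the problem is EXPSPACE-hard, and if the data cover the whole state space it is undecidable.
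\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks \cite{raissi}, Universal Differential Equations \cite{ude} and Universal Physics-Informed Neural Networks \cite{upinn} let a modeler keep the known part of a differential equation and learn the rest. The learned constants and functions are then read as growth rates, drug responses or interaction laws. That reading is justified only when no other choice explains the same observations.

For unknown constants alone, this question of structural identifiability is well understood. There are exact algebraic criteria \cite{ljung,hopy}, general software \cite{dong}, and a randomized polynomial-time test for identifiability up to finitely many values \cite{sedoglavic}. Much less is known once functions are unknown as well. Manor and Kohandel \cite{manor} proved sufficient conditions for two functional forms with a fully observed state, and asked for a theory covering more general forms. Loman, Browning and Baker \cite{lbb1,lbb2} have since analyzed several model classes and many partially observed examples. To our knowledge, no general criterion or algorithm has been available.

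This paper supplies both. We attach to each constant, hidden state or function value $q$ a degree $\nu(q)\in\{1,2,\dots,\infty\}$, and prove that it counts the values of $q$ compatible with the data. Our main result is that $\nu(q)$ equals the corresponding degree in an explicit problem with finitely many parameters. That problem has polynomial size if the number of arguments per unknown function is bounded, however many states and unknown functions there are. Finally, we prove two lower bounds that mark the limits of any such result.

Section \ref{sec:background} describes the problem, and Section \ref{sec:theory} develops the theory. Sections \ref{sec:application} and \ref{sec:results} apply it to chemotherapy and predator-prey models. Section \ref{sec:discussion} covers limitations and related methods. Two of the proofs are deferred to the Appendix.

\section{Background and Related Work}\label{sec:background}

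In the equation $\dot x=\beta g(x)+u(x)$, any change in the constant $\beta$ can be absorbed by the function $u$. Manor and Kohandel \cite{manor} showed that the ambiguity disappears for a right-hand side of the form
\begin{equation}\label{eq:mk}
\beta\, g(h(x))+C(x)\,u(h(x))+d(x),
\end{equation}
provided two observed states have the same value of $h$, different values of $C$, and $g(h)\ne0$.

One might try to handle other models by replacing $u$ with a large parametric family and running existing software. This can give the wrong answer. In $\dot x=\beta/x+u(x)$, the constant $\beta$ is identifiable when $u$ ranges over polynomials of any degree, but not when $u$ ranges over analytic functions on $x>0$.

\subsection{Chemotherapy with a Hidden Drug Concentration}

Consider the tumor model of \cite{manor}, with an unknown growth law and no injection:
\begin{equation}\label{eq:chemo}
\dot N=\Psi(N)-C\,u(N),\qquad \dot C=-\gamma NC .
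\end{equation}
If only the tumor size $N$ is measured, the comparison of two observed states is unavailable. The method of \cite{lbb1} eliminates $C$ and then solves the resulting functional equations by an argument adapted to the model. A general method must also cope with unknown functions of hidden variables, and with an infinite supply of consequences obtained by differentiation. The main difficulty is to know when further differentiation yields nothing new.

\subsection{The General Problem of Uniqueness}

We study models
\begin{equation}\label{eq:model}
\dot x=F(x,w),\qquad y=G(x,w),\qquad w_j=u_j\big(h_j(x,w_1,\dots,w_{j-1})\big),\quad 1\le j\le m,
\end{equation}
with state $x\in\R^n$ and observed output $y$. The maps $F$, $G$ and $h_j=(h_{j1},\dots,h_{jk_j})$ are known and rational over $\Q$. They are given by an arithmetic circuit, whose size is the size of the model.

The unknown $u_j$ is a smooth function of $k_j$ variables, and $k_j=0$ means an unknown constant. Put $k=\max_j k_j$. Unknown functions may be nested, may depend on hidden states, and may occur in the output. We assume that the arguments of each $u_j$ have generically independent gradients in $x$. Otherwise $u_j$ would be sampled only on a set of lower dimension.

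A state is \emph{admissible} for $u=(u_1,\dots,u_m)$ if each $u_j$ is evaluated inside its open domain and the circuit never divides by zero. Let $u$ be the truth, and let $U$ be an open set of admissible initial states. A \emph{competitor on $U$} consists of smooth functions $\tilde u$ and a map $\phi$ from $U$ to the states admissible for $\tilde u$, such that
\[
y(t;\phi(x),\tilde u)=y(t;x,u)\qquad\text{for each $x\in U$ and all small $t\ge0$.}
\]
The map $\phi$ need not be continuous, and $\tilde u$ need not be close to $u$.

A \emph{quantity} $q$ is a rational function of $(x,w)$ computed by the circuit. Examples are an unknown constant, a hidden state, and an argument or value of an unknown function. We write $\tilde q(x)$ for its value under $\tilde u$ at $\phi(x)$, and ask how many values $\tilde q(x)$ can take.

\section{Characterizing and Deciding Uniqueness}\label{sec:theory}

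This section first gives the criterion, then bounds the number of derivatives it needs, and then turns it into an algorithm.

\subsection{An Exact Criterion}

Introduce indeterminates $u_{j,\alpha}$, $\alpha\in\N^{k_j}$, standing for the derivatives $u_j^{(\alpha)}(h_j)$, with $w_j=u_{j,0}$. Let
\[
\F_e=\Q(x,\ u_{j,\alpha}:|\alpha|\le e),\qquad \F=\bigcup_e\F_e .
\]
Writing $1_l$ for a unit multi-index, the chain rule
\begin{equation}\label{eq:chain}
D_ix_{i'}=\delta_{ii'},\qquad D_iu_{j,\alpha}=\sum_l u_{j,\alpha+1_l}\,D_ih_{jl}
\end{equation}
defines commuting derivations $D_1,\dots,D_n$ of $\F$, by induction on $j$. They map $\F_e$ into $\F_{e+1}$. Put $\nabla a=(D_1a,\dots,D_na)$ and $\dot a=\sum_iF_iD_ia$. Our assumption on the arguments means that $\nabla h_{j1},\dots,\nabla h_{jk_j}$ are linearly independent over $\F$.

Let $\A\subset\F$ be the $\Q$-algebra generated by the indeterminates and the reciprocals of the divisors in the circuit. It is closed under the $D_i$. Each $a\in\A$ has a value $a[u,x]$ at every admissible state. We call $u$ \emph{generic at $x^*$} if the values of the indeterminates at $(u,x^*)$ are algebraically independent over $\Q$. Evaluation then extends to an embedding $\F\to\R$. Genericity has probability one whenever every finite list of these values has a joint density.

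The time derivatives of the output are $Y_0=G$ and $Y_{\ell+1}=\dot Y_\ell$. The components of $Y_\ell$ lie in $\A\cap\F_\ell$. Let $W_\ell$ be the $\F$-span of the gradients of the components of $Y_0,\dots,Y_\ell$, with $W_{-1}=0$. The map $\omega\mapsto\dot\omega+\omega\nabla F$ obeys the Leibniz rule and sends $\nabla a$ to $\nabla\dot a$. Hence $W_\ell=W_{\ell-1}$ implies $W_{\ell+1}=W_\ell$, and so $W_{n-1}$ contains every $W_\ell$.

Choose components $\bar z=(z_1,\dots,z_\rho)$ of $Y_0,\dots,Y_{n-1}$ whose gradients form a basis of $W_{n-1}$. Add state coordinates $z_{\rho+1},\dots,z_n$ so that all $n$ gradients are independent. Differentiation in the coordinates $z$ is defined by
\begin{equation}\label{eq:dz}
\nabla a=\sum_{b=1}^n(\partial_ba)\,\nabla z_b .
\end{equation}
The derivations $\partial_b$ commute, since their commutators are combinations of the $D_i$ that annihilate $z$. Let $Y$ list the components of $Y_0,\dots,Y_n$, and define the \emph{data field} $L$ by
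\[
L_K=\Q(\partial^\alpha Y:|\alpha|\le K),\qquad L=\bigcup_KL_K .
\]
For $b>\rho$ the derivation $\partial_b$ vanishes on $L$. Thus $Y$ is locally a function of $\bar z$. This is the input-output equation of the model, and $L$ is generated by its Taylor coefficients. The \emph{degree} of a quantity is
\[
\nu(q)=[L(q):L].
\]
When it is finite, $\mu_q$ denotes the monic minimal polynomial of $q$ over $L$.

We will repeatedly use the following fact, obtained by differentiating a minimal polynomial. For any derivation $\partial$,
\begin{equation}\label{eq:alg}
\theta\text{ algebraic over a subfield }E\quad\Longrightarrow\quad\partial\theta\in E(\partial E,\theta).
\end{equation}
In particular, a derivation that preserves $E$ preserves every subfield that is an algebraic extension of $E$.

\begin{lemma}\label{lem:basic}
The components of every $Y_\ell$ lie in $L$. If a list $g$ generates $\F_n$, then its derivatives $\partial^\alpha g$ with $|\alpha|\le K$ generate $\F_{n+K}$. In particular, $L_K\subset\F_{n+K}$.
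\end{lemma}

\begin{proof}
We have $Y_{\ell+1}=\sum_{b\le\rho}(\partial_bY_\ell)\dot z_b$, and each $\dot z_b$ in this sum belongs to the list $Y$. This gives the first claim by induction. For $e\ge1$, equation \eqref{eq:chain} and the independence of the vectors $\nabla h_{jl}\in\F_1^n$ give $\F_e(D_1\F_e,\dots,D_n\F_e)=\F_{e+1}$. The matrix $\nabla z$ has entries in $\F_n$, so for $e\ge n$ the $D_i$ may be replaced here by the $\partial_b$.
\end{proof}

\begin{theorem}[Sufficiency of Finite Degree]\label{thm:suff}
Suppose $\nu(q)<\infty$. There is a nonzero $\Delta\in\A$ with the following property. For every smooth truth $u$ and every competitor on $U$, the value $\tilde q(x)$ is a root of $\mu_q[u,x]$ for almost every $x\in U$ with $\Delta[u,x]\neq0$.
\end{theorem}

\begin{proof}
Clearing denominators in $\mu_q(q)=0$ gives an identity
\begin{equation}\label{eq:minpoly}
\sum_{i=0}^{\nu}p_i\,q^i=0,\qquad p_\nu\ne0,
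\end{equation}
in which each $p_i$ is a polynomial over $\Q$ in the $\partial^\alpha Y$, $\alpha\in\N^\rho$. Let $\Delta$ be $p_\nu$ times a sufficiently high power of $\det\nabla z$. If $\rho=0$, the $p_i$ involve only $Y$, and the claim is immediate. Assume $\rho>0$.

Let $M$ be any nonzero $\rho\times\rho$ minor of $\nabla\bar z$. By \eqref{eq:dz}, Cramer's rule and induction, every $\partial^\alpha Y$ has entries in $\A[1/M]$. Now take any smooth unknowns and any admissible state at which $M\neq0$. By \eqref{eq:dz}, on a neighborhood of that state $Y=\Gamma(\bar z)$ for a smooth map $\Gamma$, and $\partial^\alpha Y$ evaluates to $\Gamma^{(\alpha)}(\bar z)$. The identity \eqref{eq:minpoly} can be evaluated there.

It suffices to treat the case where $U$ is one such neighborhood for the truth, with map $\Gamma$ and with $\Delta\ne0$. Cover the competitor's states at which $\nabla\bar z$ has rank $\rho$ by countably many such neighborhoods, with maps $\tilde\Gamma_i$. Two subsets of $\R^\rho$ have measure zero:
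\begin{itemize}
\item the critical values of the competitor's map $\bar z$, by Sard's theorem;
\item the points at which some $\tilde\Gamma_i-\Gamma$ vanishes, but not to infinite order.
\end{itemize}
For the second set, note that at each of its points some derivative of a component vanishes and has nonzero gradient. The set therefore lies in countably many hypersurfaces.

The true $\bar z$ is a submersion, so $\bar z[u,x]$ avoids both sets for almost every $x$. Fix such an $x$. Equality of outputs gives $Y[\tilde u,\phi(x)]=Y[u,x]$. Thus $\phi(x)$ lies in one of the chosen neighborhoods, and the corresponding $\tilde\Gamma_i$ agrees with $\Gamma$ at $\bar z[u,x]$, hence to infinite order. The coefficients in \eqref{eq:minpoly} therefore take the same values for the competitor as for the truth.
\end{proof}

\begin{corollary}\label{cor:unique}
Suppose that the relevant expressions $\Delta[u,x]$ are nonzero almost everywhere on $U\neq\emptyset$. An unknown constant of degree $\nu<\infty$ takes at most $\nu$ values among all competitors. If the arguments and the value of $u_j$ have degree one, then $\tilde u_j=u_j$ wherever $\tilde u_j$ is defined on the range sampled from $U$.
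\end{corollary}

\begin{proof}
For the first claim, apply the theorem to $\nu+1$ competitors at a common $x$. For the second, it gives equality on a dense subset of the sampled range.
\end{proof}

The converse requires the construction of actual competitors, and is proved in the Appendix. A \emph{complex competitor} is defined as before, with $\tilde u$ holomorphic and $\phi$ analytic with values in $\C^n$. Counting alternatives over $\C$ is the usual convention in parametric identifiability \cite{hopy}.

\begin{theorem}[Necessity of Finite Degree]\label{thm:nec}
Let $u$ be real-analytic and generic at $x^*$.
\begin{enumerate}
\item[(a)] If $\nu(q)<\infty$, each of the $\nu(q)$ distinct roots of $\mu_q[u,x^*]$ equals $\tilde q(x^*)$ for some complex competitor on a neighborhood of $x^*$.
\item[(b)] If $\nu(q)=\infty$, there is a real-analytic family of real competitors $(u^\eps,\phi^\eps)$ on a neighborhood of $x^*$, with $(u^0,\phi^0)=(u,\mathrm{id})$, along which $\frac{d}{d\eps}\tilde q(x^*)\ne0$ at $\eps=0$.
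\item[(c)] If an argument or the value of $u_j$ has infinite degree, there is a real-analytic family of real competitors through $(u,\mathrm{id})$ in which $u_j^\eps\ne u_j$ for all small $\eps\neq0$.
\end{enumerate}
\end{theorem}

Accordingly, we call $q$ \emph{uniquely identifiable} if $\nu(q)=1$ and \emph{finitely identifiable} if $\nu(q)<\infty$. The parametric literature calls these properties global and local identifiability. An unknown function is tested through its arguments and its value. The competitors in (b) and (c) are close to the truth, so strict inequalities such as positivity or monotonicity cannot remove them.

\subsection{A Bound on the Number of Derivatives}

The field $L$ usually has infinitely many generators. The transcendence degree of $\F_{n+K}$ over $\Q$ is the polynomial
\[
H(K)=n+\sum_{j=1}^m\binom{n+K+k_j}{k_j}.
\]
Define
\begin{equation}\label{eq:B}
B=H(0)+\binom m2\quad\text{if }k\le1,\qquad\qquad B=H(0)^{2^k}\quad\text{if }k\ge2 .
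\end{equation}
For fixed $k$ this is polynomial in $n$ and $m$. It does not depend on the degrees of $F$, $G$ or $h_j$.

\begin{theorem}[Order Bound]\label{thm:order}
The extension $L/L_B$ is purely transcendental, and every element of $\F_n$ that is algebraic over $L$ is algebraic over $L_B$. Consequently $\nu(q)=[L_B(q):L_B]$ for every quantity $q$. If this degree is finite, $\mu_q$ has coefficients in $L_B$.
\end{theorem}

We use Macaulay's theorem \cite[Section 4.2]{bh}. For $K\ge1$, each positive integer $a$ has a unique expansion $a=\sum_{i=s}^K\binom{a_i}{i}$ with $a_K>\dots>a_s\ge s\ge1$. Put $a^{\langle K\rangle}=\sum_{i=s}^K\binom{a_i+1}{i+1}$. The theorem says that a set of monomials that is closed under division, and has $a$ members of degree $K$, has at most $a^{\langle K\rangle}$ members of degree $K+1$. The number of variables plays no role.

The growth of $L_K$ is unknown, and so is the growth of $\F_{n+K}$ over $L_K$. The proof applies Macaulay's theorem to both at once, because their sum is the known function $H$.

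\begin{proof}
\emph{Step 1: $H(K+1)=H(K)^{\langle K\rangle}$ for $K\ge B$.} Write $[c,s]$ for the polynomial $\binom{K-s+c}{c}$ in $K$, and call $s$ its shift. Then $[0,s]=1$, and for $c\ge1$ Pascal's rule splits a term in two:
\[
[c,s]=[c,s+1]+[c-1,s].
\]
Splitting the terms $[k_j,-n]$ repeatedly writes $H$ as a sum of terms $[c,0]$ with $c\le k$. Evaluation at $K=0$ shows that there are $H(0)$ of them.

We now place the terms in a sequence so that the $i$th has shift $i-1$. At stage $i$, all unplaced terms have shift at most $i-1$. Take one with the largest $c$. If $c=0$, reset its shift. Otherwise raise its shift to $i-1$ by at most $i-1$ splittings, each of which leaves a new term $[c-1,s]$ with $s<i-1$. The result is the Gotzmann representation \cite{gotzmann}
\[
H=\sum_{i=1}^{B_0}[c_i,i-1],\qquad c_1\ge\dots\ge c_{B_0}\ge0 .
\]
Suppose there are $T$ terms in all when we begin placing those with a given $c\ge1$. Placing them creates at most $\binom T2$ new terms, which leaves at most $T^2$. Hence $B_0\le H(0)^{2^k}$. If $k\le1$, at most $\binom m2$ splittings occur. In both cases $B_0\le B$.

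For $K\ge B$, the formula $H(K)=\sum_i\binom{K-i+1+c_i}{K-i+1}$ is the Macaulay expansion of $H(K)$, and the claim follows.

\emph{Step 2: transcendence bases as monomials.} Fix $q\in\F_n$. Take two finite families $(g_i)$ with disjoint index sets. The first is $Y$. The second generates $\F_n$ and has $q$ as its first member. Within each family, order the symbols $\partial^\alpha g_i$ lexicographically by
\begin{equation}\label{eq:rank}
(|\alpha|,\alpha_1,\dots,\alpha_n,i).
\end{equation}
Differentiation preserves this order.

For $|\alpha|\le K$, call $\partial^\alpha g_i$ \emph{free at level $K$} if it is transcendental over its \emph{reference field}, defined as follows.
\begin{itemize}
\item In the first family, the reference field is generated by the earlier symbols of that family.
\item In the second family, it is generated by $L_K$ and the earlier symbols of that family.
\end{itemize}
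The free symbols of the first family form a transcendence basis of $L_K$. By Lemma \ref{lem:basic}, those of the second form a transcendence basis of $\F_{n+K}$ over $L_K$. So exactly $H(K)$ symbols are free at level $K$.

Suppose $\theta$ is not free at level $K$. Then it is not free at level $K+1$. Moreover, by \eqref{eq:alg} and $\partial_bL_K\subset L_{K+1}$,
\begin{equation}\label{eq:rational}
\partial_b\theta\text{ belongs to its reference field at level }K+1 ,
\end{equation}
so $\partial_b\theta$ is not free at level $K+1$ either.

Give each index $i$ its own variables $t_{i0},\dots,t_{in}$, and encode $\partial^\alpha g_i$ at level $K\ge1$ by
\[
t_{i0}^{K-|\alpha|}\,t_{i1}^{\alpha_1}\cdots t_{in}^{\alpha_n}.
\]
Let $\mathcal M$ consist of $1$ and the monomials of all free symbols at all levels $K\geq1$. By the previous paragraph, $\mathcal M$ is closed under division. It has $H(K)$ members of degree $K$. For $K\ge B$ we conclude:
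\begin{equation}\label{eq:max}
\text{a monomial of degree $K+1$ outside $\mathcal M$ has a divisor of degree $K$ outside $\mathcal M$.}
\end{equation}
Otherwise we could add that monomial to $\mathcal M$, and by Step 1 the enlarged set would violate Macaulay's theorem.

\emph{Step 3: algebraicity.} Let $g_i=q$ be the first member of the second family. Then $t_{i0}^K\notin\mathcal M$ exactly when $q$ is algebraic over $L_K$. By \eqref{eq:max}, algebraicity over $L_{K+1}$ implies algebraicity over $L_K$ for every $K\ge B$. Hence algebraicity over $L$ implies algebraicity over $L_B$.

\emph{Step 4: pure transcendence.} Let $\theta$ be a non-free symbol of the first family, of order $K+1>B$. Its monomial at level $K+1$ does not contain $t_{i0}$. By \eqref{eq:max}, $\theta=\partial_b\theta'$ for some $\theta'$ that is not free at level $K$. By \eqref{eq:rational}, $\theta$ lies in the field generated by the earlier symbols.

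Now adjoin the symbols of order greater than $B$ to $L_B$ one at a time. Each is either transcendental over the current field or already in it. So $L/L_B$ is purely transcendental. Irreducible polynomials stay irreducible over such an extension, which gives the remaining claims.
\end{proof}

\subsection{Reduction to Parameter Identifiability}

The field $L_B$ can still have exponentially many listed generators. We replace them by the data from a small number of one-parameter series of experiments. Let $J=H(B)+1$, and consider $J$ curves of initial states through a common point:
\[
x^{(i)}(\sigma)=x+\sum_{e=1}^Bx^{(i,e)}\sigma^e,\qquad 1\le i\le J .
\]
Let $P$ be the parameter vector consisting of $x$, the new indeterminates $x^{(i,e)}$, and the $u_{j,\alpha}$ with $|\alpha|\le n+B$. Replace each $u_j(s)$ by its Taylor polynomial $\sum_{|\alpha|\le n+B}u_{j,\alpha}(s-h_j)^\alpha/\alpha!$, centered at the value $h_j\in\F_0^{k_j}$ of its argument at $x$.

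Let $\Phi(P)$ list the coefficients of $t^\ell\sigma^e$, for $\ell\le n$ and $e\le B$, in the $J$ outputs $y(t;x^{(i)}(\sigma))$. The discarded Taylor terms of $u_j$ do not affect these coefficients. Because the outputs are truncated too, the false conclusion of Section \ref{sec:background} does not arise.

\begin{theorem}[Reduction to Finitely Many Parameters]\label{thm:red}
For every model \eqref{eq:model} and every quantity $q$,
\[
\nu(q)=[\Q(\Phi,q):\Q(\Phi)] .
\]
For fixed $k$, an arithmetic circuit for the rational map $\Phi$ can be constructed in deterministic polynomial time.
\end{theorem}

\begin{proof}
Let $c^{(i,e)}$ be the coefficient of $\sigma^e$ in the expansion of $z$ along the $i$th curve, for $1\le e\le B$. It equals $(\nabla z)x^{(i,e)}$ plus a polynomial over $\F$ in the $x^{(i,e')}$ with $e'<e$. This triangular change of variables is invertible, so the components of the $c^{(i,e)}$ are algebraically independent over $\F$.

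Let $\bar c^{(i,e)}$ be the first $\rho$ components, and let $\mathbf c$ collect all of these. Up to factorials, they are entries of $\Phi$. Taylor's formula in the coordinates $z$ gives, along the $i$th curve,
\begin{equation}\label{eq:taylor}
Y\big(x^{(i)}(\sigma)\big)\equiv\sum_{\alpha\in\N^\rho,\ |\alpha|\le B}\frac{\partial^\alpha Y}{\alpha!}\Big(\sum_{e=1}^B\bar c^{(i,e)}\sigma^e\Big)^{\alpha}\pmod{\sigma^{B+1}} .
\end{equation}
Up to factorials, the entries of $\Phi$ are the coefficients on the left. Hence $\Q(\Phi)\subset L_B(\mathbf c)$.

To prove equality, let $E_i$ be generated by $L_0$, $\mathbf c$ and the entries of $\Phi$ from the first $i$ curves. Then $E_0\subset\dots\subset E_J=\Q(\Phi)$. The transcendence degree of $L_B(\mathbf c)$ over $\Q(\mathbf c)$ is at most $H(B)<J$, so some step $E_i/E_{i-1}$ is algebraic.

For this $i$, consider the partial derivatives of $L_B(\mathbf c)$ with respect to the components of $\bar c^{(i,1)}$. They preserve $E_{i-1}$, and so by \eqref{eq:alg} they preserve $E_i$. Applying $(\partial/\partial\bar c^{(i,1)})^\alpha$ to the coefficient of $\sigma^{|\alpha|}$ in \eqref{eq:taylor} gives exactly $\partial^\alpha Y$. Thus $L_B\subset E_i$, and $\Q(\Phi)=L_B(\mathbf c)$.

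Since $\mathbf c$ is algebraically independent over $\F$, adjoining it changes neither the degree of $q$ nor its minimal polynomial. Theorem \ref{thm:order} now gives the formula.

To compute $\Phi$, run $n$ Picard iterations for each curve in the ring of power series modulo $(t^{n+1},\sigma^{B+1})$. Each operation in this ring costs polynomially many operations on coefficients. Each divisor has a nonzero constant term in $\F_0$, and the Taylor polynomials have at most $H(B)$ terms in total. For fixed $k$, the numbers $B$, $H(B)$ and $J$ are polynomial in $n$ and $m$.
\end{proof}

\begin{corollary}[Decision Procedure]\label{cor:alg}
Unique and finite identifiability are decidable for all models \eqref{eq:model}. A quantity $q$ is finitely identifiable if and only if, over $\Q(P)$,
\[
\operatorname{rank}\frac{\partial(\Phi,q)}{\partial P}=\operatorname{rank}\frac{\partial\Phi}{\partial P}.
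\]
For fixed $k$, finite identifiability is decidable in randomized polynomial time with bounded error, and unique identifiability is decidable in polynomial space.
\end{corollary}

\begin{proof}
The rank condition is the Jacobian criterion for algebraic dependence. For fixed $k$, the minors of both matrices have circuits of polynomial size. Their numerators and denominators therefore have at most exponential degree and coefficient length. Evaluation at a random point modulo a random prime of polynomially many bits preserves both ranks with high probability \cite{schwartz}.

Next, $q\in\Q(\Phi)$ if and only if $q$ is constant on the fiber of $\Phi$ through $P$ for a dense set of complex $P$, where fibers are taken in the domain of the circuit. With variables for the real and imaginary parts of each gate, this is a sentence over $\R$ with a bounded number of quantifier alternations. Such sentences are decidable in space polynomial in their length \cite{renegar}.
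\end{proof}

Exact derivatives are not available in practice. The following analogue of the error bounds in \cite{manor} uses finitely many inexact measurements.

\begin{corollary}[Finite Noisy Data]\label{cor:noise}
Let $\nu(q)<\infty$, and let $u$ be smooth and generic at $x^*$. For almost every choice of the $J$ curves through $x^*$, the following holds. Run the $JB+1$ experiments with $\sigma\in\{0,\eta,\dots,B\eta\}$, and measure each at the times $0,\eta,\dots,n\eta$ with error at most $\delta$. These measurements determine the roots of $\mu_q[u,x^*]$ with error $O(\eta+\delta\eta^{-n-B})$ as this expression tends to zero. The curves need not be known.
\end{corollary}

\begin{proof}
Polynomial interpolation on each grid recovers $\Phi$ with the stated error. The coefficients of $\mu_q$ are rational functions of $\Phi$, whose denominators are nonzero for almost all curves. The roots are simple, so they are locally Lipschitz functions of the coefficients.
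\end{proof}

\subsection{Limits of Decidability}

Two features of our setting might look removable: the bound on $k$, and the restriction to a neighborhood of a generic state. Following \cite{lbb2}, call $u_j$ \emph{identifiable on the whole space} if any two choices of everywhere-defined smooth unknowns that generate the same set of outputs, from all initial states in $\R^n$, have the same $u_j$. The next theorem is proved in the Appendix.

\begin{theorem}[Lower Bounds]\label{thm:lower}
The following hold already for polynomial models that are affine in the unknown functions.
\begin{enumerate}
\item[(a)] If $k$ is unrestricted, then deciding $\nu(q)=1$ and deciding $\nu(q)<\infty$ are both EXPSPACE-hard.
\item[(b)] There is a fixed $k$ for which identifiability on the whole space is undecidable.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\mathrm{BPP}\subset\mathrm{PSPACE}\subsetneq\mathrm{EXPSPACE}$, part (a) shows unconditionally that both complexity bounds in Corollary \ref{cor:alg} fail for unrestricted $k$.
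\end{remark}

\section{Application of the Criterion}\label{sec:application}

We apply the criterion to three models from \cite{manor}. They are small enough that the relevant elements of $L$ can be found by hand.

\subsection{Case 1: A Fully Observed State}

One component of $\dot x$ has the form \eqref{eq:mk}, where $g$, $h$, $d$ and $C\ne0$ are known rational functions. The other components are known, and $y=x$. The unknowns are $\beta$ and $u$.

\subsection{Case 2: Chemotherapy with Only the Tumor Observed}

We take \eqref{eq:chemo} with $y=N$. The unknowns are $\Psi$, $u$ and $\gamma$. In \cite{manor}, the concentration $C$ is observed and $\gamma$ is known.

\subsection{Case 3: Lotka-Volterra System with a Hidden Predator}

Both interaction terms and both rates are unknown, and only the prey is observed:
\[
\dot x_1=\alpha x_1-u_1(x_1)\,x_2,\qquad\dot x_2=x_1u_2(x_2)-\gamma x_2,\qquad y=x_1 .
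\]
Here the argument of $u_2$ is itself hidden.

\section{Results}\label{sec:results}

\subsection{A Fully Observed State}

The field $L$ contains $x$ and $r=\beta f+u(h)$, where $f=g(h)/C$. Suppose $\nabla f$ is not in the span of the gradients of the components of $h$. Then some rational vector field $\xi$ annihilates $h$ but not $f$. Hence $\beta=\xi r/\xi f\in L$, and both unknowns are uniquely identifiable. Otherwise $f$ is locally a function of $h$, and $u$ absorbs every change in $\beta$. The local form of the condition in \cite{manor} is therefore necessary as well as sufficient.

\subsection{Chemotherapy with Only the Tumor Observed}

Take $z=(N,v)$ with $v=\dot N$. Eliminating $C$ gives $\ddot N=a_0+a_1v+a_2v^2$, where
\[
a_0=\gamma N\Psi,\qquad a_1=\Psi'-\frac{u'}{u}\Psi-\gamma N,\qquad a_2=\frac{u'}{u}.
\]
Differentiation in $v$ shows that $a_0,a_1,a_2\in L$. With $b=a_0/N$ we have $(b'-a_2b)/N=\gamma a_1/N+\gamma^2$, and so
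\[
\gamma=\frac{\big((b'-a_2b)/N\big)'}{(a_1/N)'}\in L .
\]
The denominator is nonzero in $\F$ because it involves $\Psi''$. Thus $\gamma$, the growth law $\Psi=b/\gamma$ and the drug effect $Cu=\Psi-v$ are uniquely identifiable without measuring the drug. The function $u$ is determined up to a constant factor, which reflects the unit of $C$.

The benchmark choice $\Psi=\beta N(1-N)$, $u=N$ is exceptional. There $a_0=\beta\gamma N^2(1-N)$ and $a_1=-(\beta+\gamma)N$. The denominator above vanishes, and exchanging $\beta$ with $\gamma$ leaves the input-output equation unchanged. This shows why Theorem \ref{thm:suff} needs the condition $\Delta\ne0$.

\subsection{Lotka-Volterra System with a Hidden Predator}

Take $z=(x_1,v)$ with $v=\dot x_1$. Put $\lambda=u_1'/u_1$, $\kappa=\alpha(1-\lambda x_1)$ and $p=\alpha x_1-v=u_1x_2$. Then
\[
\ddot x_1=\alpha v-\lambda vp+\gamma p-x_1u_1u_2,\qquad W:=\partial_v^3\ddot x_1=\frac{x_1u_2'''}{u_1^2}\in L .
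\]
The derivation $\xi=\partial_{x_1}+(\kappa+\lambda v)\partial_v$ annihilates $x_2$. Hence $\xi W=(1/x_1-2\lambda)W$, that is,
\[
\kappa W_v+\lambda(vW_v+2W)=W/x_1-W_{x_1}.
\]
This equation and its $v$-derivative form a linear system over $L$ for $(\kappa,\lambda)$. Its determinant $3W_v^2-2WW_{vv}$ is nonzero because it involves $u_2^{(5)}$. So $\kappa$, $\lambda$, $\alpha$ and $p$ lie in $L$. It follows that
\[
S=\frac{\ddot x_1-\alpha v+\lambda vp}{p}=\gamma-\frac{x_1u_2}{x_2}\in L,\qquad\gamma=S-x_1\,\xi S\in L .
\]
Both rates are uniquely identifiable from the prey alone. Since $u_1'/u_1$, $u_1x_2$ and $u_2/x_2$ lie in $L$, the only remaining freedom is the unit of $x_2$.

\section{Discussion}\label{sec:discussion}

The closest earlier work is that of Loman, Browning and Baker \cite{lbb1,lbb2}, who formulated structural functional identifiability and studied it through input-output equations. The field $L$ is a general form of the information they extract from those equations. Our results show that this information is complete near a generic state, and that a bounded part of it suffices.

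For parametric models, field-theoretic criteria are standard \cite{hopy,dong}. The rank test on truncated power series is due to Sedoglavic \cite{sedoglavic}. The count of curves in Theorem \ref{thm:red} is in the spirit of the bounds on the number of experiments in \cite{opps}. Theorem \ref{thm:order} is what makes these tools applicable to unknown functions.

One could instead write the equations for a competitor as a system of partial differential equations and apply general differential elimination. The order bounds of \cite{gko,gl} for that task are of Ackermann type in the number of derivations, which here is the number of states. Macaulay's theorem is used for such bounds in \cite{gl}. The idea of counting a subobject together with its complement comes from Dub\'e's degree bound for Gr\"obner bases \cite{dube}. Here it is applied to a subfield and the extension above it, and the resulting exponent depends only on $k$.

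The Appendix also builds on classical ideas. Theorem \ref{thm:nec} uses Riquier's convergence theorem and the Taylor series method of Ritt and Seidenberg \cite{ritt,seidenberg}. Theorem \ref{thm:lower} adapts the known encodings of ideal membership and Diophantine equations in linear differential equations; see \cite{gko,denef}.

The results have several limitations.
\begin{itemize}
\item The competitors of Theorem \ref{thm:nec} are local in the state space. Data that include special states, such as equilibria or the boundary of a constraint, can determine more \cite{lbb2}. Our positive conclusions remain valid for such data. By Theorem \ref{thm:lower}(b), no algorithm can capture all of the additional information.
\item The criterion concerns families of experiments, and a single trajectory may determine less.
\item The value $w_j$ may appear any number of times, but each $u_j$ has one list of arguments. Treating $u(x_1)$ and $u(x_2)$ as separate unknowns gives a sufficient condition only.
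\item When $1<\nu(q)<\infty$, some of the alternatives may be nonreal or violate sign constraints.
\item The bound $B$ is a worst case, and we have not implemented the algorithm. Corollary \ref{cor:noise} gives stability but does not promise good conditioning.
\end{itemize}

\section{Conclusions and Future Directions}

Near a generic state, one field degree decides whether a constant, a hidden state or an unknown function in a rational ODE model can be recovered. For functions of boundedly many variables, computing this degree reduces in polynomial time to the same task for a model with parameters only. A modeler can therefore check whether a hybrid model is identifiable before training it.

Natural next steps are an implementation that stops early when a lower order suffices, an exact theory for finitely many trajectories, and an extension to partial differential equation models.

\section*{Impact Statement}
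This work is theoretical. It may help to prevent scientific conclusions from being drawn from learned terms that the data do not determine.

\appendix
\section{Proofs of Theorems \ref{thm:nec} and \ref{thm:lower}}

\subsection{A Convergence Lemma}

The following is the convergence part of Riquier's theorem \cite[Chapter VIII]{ritt}. We include a proof of the form we need. Derivatives are ordered as in \eqref{eq:rank}.

\begin{lemma}\label{lem:riq}
Let $a_1,\dots,a_s$ be formal power series over $\C$ in finitely many variables $\tau$. Suppose they satisfy finitely many equations $\theta=R_\theta$. Here $\theta$ is a derivative of some $a_i$, and $R_\theta$ is a function of $\tau$ and of derivatives earlier than $\theta$, analytic at their constant terms. Call the left-hand sides and all their derivatives principal. If the subseries of the $a_i$ formed by the terms corresponding to non-principal derivatives converge, then the $a_i$ converge.
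\end{lemma}

\begin{proof}
Let $K$ bound the orders of the equations, and let $b$ be the vector of all derivatives of order at most $K$. By differentiation, each principal $\theta$ of order $K+1$ satisfies
\[
\theta=c_\theta(\tau,b)+\sum_{\theta'}c_{\theta\theta'}(\tau,b)\,\theta',
\]
with analytic coefficients, where $\theta'$ runs over the earlier derivatives of order $K+1$.

Replace $a_i(\tau)$ by $\kappa^ia_i(\kappa^{\omega_1}\tau_1,\kappa^{\omega_2}\tau_2,\dots)$, where the weights $\omega_1,\omega_2,\dots$ decrease rapidly and all exceed $s$. This multiplies the constant term of each $c_{\theta\theta'}$ by a positive power of $\kappa$. Taking $\kappa>0$ small, we may assume that the absolute values of all these constant terms sum to at most $1/2$.

Let $A_e$ be the largest absolute value at $0$ of a derivative of order $e$ of a component of $b$, and put $A(t)=\sum_{e\ge1}A_et^e/e!$. Write $\preceq$ for coefficientwise majorization. With $t=\sum_l\tau_l$, we have $b-b(0)\preceq A(t)$ and $\theta'\preceq A'(t)$.

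The derivative that attains $A_{e+1}$ is of one of three kinds:
\begin{itemize}
\item a derivative of order $e$ of a component of $b$;
\item a non-principal derivative of order $K+1+e$;
\item a derivative of order $e$ of a principal $\theta$ of order $K+1$.
\end{itemize}
Therefore
\[
A'\preceq\Pi(t)+C_0(t+A)+C_1(t+A)\,A' ,
\]
where $\Pi,C_0,C_1$ are convergent series with nonnegative coefficients and $C_1(0)\le1/2$. The series $\Pi$ accounts for the non-principal derivatives, $C_0$ for $b$ and the $c_\theta$, and $C_1$ for the $c_{\theta\theta'}$. It follows that
\[
A'\preceq2\Pi(t)+2C_0(t+A)+2\big(C_1(t+A)-C_1(0)\big)A' .
\]
The coefficient of $t^e$ on the right is a polynomial in $A_1,\dots,A_e$ with nonnegative coefficients. By induction, $A$ is majorized by the series that vanishes at $0$ and satisfies this relation with equality. That series solves an analytic ordinary differential equation, so it converges.
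\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}

\begin{proof}
\emph{A solved system.} Let $g_1,\dots,g_s$ generate $\F_n$, and order their derivatives $\partial^\alpha g_i$ by \eqref{eq:rank}. Call a derivative \emph{dependent} if it is algebraic over the field generated by $L$ and the earlier derivatives, and \emph{parametric} otherwise. The parametric derivatives form a transcendence basis of $\F/L$. For each parametric derivative $p$, let $\zeta_p$ be the derivation of $\F$ that sends $p$ to $1$ and annihilates $L$ and the other parametric derivatives.

By \eqref{eq:alg}, every proper derivative $\theta$ of a dependent derivative satisfies an equation
\begin{equation}\label{eq:solved}
\theta=R_\theta,
\end{equation}
where $R_\theta$ is a rational function over $L$ of earlier derivatives. By Dickson's lemma, all dependent derivatives arise from finitely many of them by differentiation. Let $K$ be any bound on the orders of those finitely many. Then:
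\begin{itemize}
\item $\F$ is purely transcendental over the compositum $E=L\,\F_{n+K}$, with the parametric derivatives of order greater than $K$ as a basis;
\item the dependent derivatives of order greater than $K$ are exactly those of order $K+1$ and their derivatives.
\end{itemize}

\emph{Formal competitors.} Let $\psi:\F\to\C$ be an embedding that agrees on $L$ with evaluation at $(u,x^*)$. Let $\zeta$ be a derivation of $\F$ that annihilates $L$. Define
\[
T_0(a)=\sum_{e\ge0}\psi(\zeta^ea)\frac{\eps^e}{e!},\qquad T(a)=\sum_{\alpha\in\N^n}T_0(\partial^\alpha a)\frac{\tau^\alpha}{\alpha!}.
\]
By the Leibniz rule, $T_0$ and $T$ are ring homomorphisms, and $T(\partial_ba)=\partial T(a)/\partial\tau_b$. Every nonzero element of $\F$ is sent to a series with nonzero constant term.

For $a\in L$, the series $T(a)$ does not involve $\eps$. It is the convergent Taylor series of $a[u,x]$ in the coordinates $\tau=z[u,x]-z[u,x^*]$. Hence the $T(g_i)$ satisfy the equations \eqref{eq:solved} of order $K+1$, with analytic right-hand sides. We apply Lemma \ref{lem:riq} in the variables $(\tau,\eps)$. It shows that the $T(g_i)$, and hence all $T(a)$, converge provided that the series
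\begin{equation}\label{eq:param}
\sum_{\alpha:\ |\alpha|\le K\text{ or }\partial^\alpha g_i\text{ parametric}}T_0(\partial^\alpha g_i)\frac{\tau^\alpha}{\alpha!},\qquad1\le i\le s,
\end{equation}
converge.

\emph{Convergent series give competitors.} Assume convergence, and put $X=T(x)$. The matrix $(\partial_bx_i)$ is invertible over $\F$. So for each small $\eps$ the functions $X$ are local coordinates on $\tau$-space, and $T(D_ia)=\partial T(a)/\partial X_i$. Likewise, $T(h_j)$ is a submersion. For fixed $\eps$, equation \eqref{eq:chain} gives
\[
dT(u_{j,\alpha})=\sum_lT(u_{j,\alpha+1_l})\,dT(h_{jl}).
\]
The case $\alpha=0$ shows that $T(w_j)=u_j^\eps(T(h_j))$ for a function $u_j^\eps$ that is jointly analytic in $\eps$ and its arguments. Induction on $|\alpha|$ then gives
\begin{equation}\label{eq:jets}
T(u_{j,\alpha})=(u_j^\eps)^{(\alpha)}\big(T(h_j)\big).
\end{equation}
Thus $T(a)=a[u^\eps,X]$ for every $a\in\A$.

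Define $\phi^\eps(x)=X(z[u,x]-z[u,x^*],\eps)$. Every $Y_\ell$ has components in $L$, so $Y_\ell[u^\eps,\phi^\eps(x)]=Y_\ell[u,x]$ as germs, for all $\ell$. The two outputs are analytic in $(t,x,\eps)$ and have the same Taylor series. They therefore agree near $(0,x^*,0)$. So $(u^\eps,\phi^\eps)$ is a competitor, and it has $\tilde q(x^*)=T_0(q)$.

\emph{Part (a).} The roots of $\mu_q[u,x^*]$ are distinct, because $\mu_q$ is separable and evaluation is an embedding. Extend evaluation from $L$ to $L(q)$ by sending $q$ to any chosen root, and extend further to an embedding $\psi$ of the countable field $E$ into $\C$. Send the parametric derivatives of order greater than $K$ to numbers of modulus at most $1$ that are algebraically independent over $\psi(E)$. With $\zeta=0$, the series \eqref{eq:param} converge, and we obtain the required competitor.

\emph{Part (b).} Let $\psi$ be evaluation at $(u,x^*)$ on all of $\F$. Let $\zeta=\zeta_p$ for a parametric derivative $p$, and take $K$ at least as large as the order of $p$. The terms of \eqref{eq:param} with $|\alpha|>K$ form a subseries of the Taylor series of the truth, so they converge.

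The map $T_0$ sends $L$ and all parametric derivatives into $\R[\eps]$. Each of the finitely many remaining coefficients $T_0(\partial^\alpha g_i)$ is therefore an algebraic power series in $\eps$, and so converges. We obtain a real-analytic family of real competitors that equals $(u,\mathrm{id})$ at $\eps=0$.

If $q$ is transcendental over $L$, then $\zeta_pq\ne0$ for some $p$. For that $p$, the derivative of $\tilde q(x^*)$ at $\eps=0$ is $\psi(\zeta_pq)\ne0$.

\emph{Part (c).} For the families of part (b), differentiating \eqref{eq:jets} in $\eps$ gives
\[
\frac{d}{d\eps}\Big|_{\eps=0}(u_j^\eps)^{(\alpha)}\big(h_j[u,x^*]\big)=\psi\Big(\zeta u_{j,\alpha}-\sum_lu_{j,\alpha+1_l}\,\zeta h_{jl}\Big).
\]
It suffices to show that this is nonzero for some $\alpha$ and some $\zeta=\zeta_p$. Suppose not. On any finite subset of $\F$, a derivation annihilating $L$ is a finite combination of the $\zeta_p$. So every such derivation satisfies
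\begin{equation}\label{eq:contact}
\zeta u_{j,\alpha}=\sum_lu_{j,\alpha+1_l}\,\zeta h_{jl}\qquad\text{for all }\alpha .
\end{equation}
The case $\alpha=0$ shows that $w_j$ is algebraic over $L(h_j)$. By hypothesis, then, some argument is transcendental over $L$, say $h_{j1}$.

Extend $h_{j1}$ to a transcendence basis $Z$ of $L(h_j)/L$ chosen among the arguments. Choose $\zeta$ with $\zeta h_{j1}=1$ that annihilates $L$ and the rest of $Z$. For large $K$, the field $E'=L_K(h_j,w_j)$ is algebraic over $L_K(Z)$, so $\zeta$ preserves it. Hence $\zeta^ew_j\in E'\subset\F_{n+K}$ for every $e$.

On the other hand, \eqref{eq:contact} writes $\zeta^ew_j$ as an $E'$-linear combination of the $u_{j,\alpha}$ with $|\alpha|\le e$, in which $u_{j,(e,0,\dots,0)}$ has coefficient $1$. For $e>n+K$ such an element is not in $\F_{n+K}$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

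\begin{proof}
\emph{Encoding linear partial differential equations.} Let $P_i=\sum_\alpha p_{i\alpha}(s)\partial_s^\alpha$ be finitely many operators on $\R^k$ with coefficients in $\Q[s]$. Choose a finite set $A\subset\N^k$ that contains $0$ and every exponent that occurs, and in which each nonzero $\alpha$ has a predecessor $\alpha-1_l\in A$. If exponents are written in unary, $A$ can be taken of polynomial size.

Take an unknown function $f_\alpha(s)$ for each $\alpha$ in $A$ or in some $A+1_l$. The states are $s,c\in\R^k$ and $r_\alpha$ for $\alpha\in A$, with
\[
\dot s=c,\qquad\dot c=0,\qquad\dot r_\alpha=-\sum_lc_lf_{\alpha+1_l}(s).
\]
The outputs are
\[
s,\qquad c,\qquad r_\alpha+f_\alpha(s)\quad(\alpha\in A),\qquad\sum_\alpha p_{i\alpha}(s)f_\alpha(s)\quad(\text{all }i).
\]
The time derivative of $r_\alpha+f_\alpha(s)$ is $\sum_lc_l(\partial_{s_l}f_\alpha-f_{\alpha+1_l})$, and $c$ ranges over an open set. So a competitor $f_\alpha+v_\alpha$ must satisfy
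\begin{equation}\label{eq:pde}
v_\alpha=\partial_s^\alpha v_0\quad\text{for all }\alpha,\qquad P_iv_0=0\quad\text{for all }i
\end{equation}
on the sampled range of $s$. The same holds for complex competitors. Conversely, any solution of \eqref{eq:pde} gives a competitor, with $\phi$ the bijection $r_\alpha\mapsto r_\alpha-v_\alpha(s)$.

\emph{Part (a).} Mayr and Meyer \cite{mm} proved that it is EXPSPACE-hard to decide whether a polynomial $Q=\sum_\alpha Q_\alpha\xi^\alpha$ lies in the ideal $I\subset\Q[\xi_1,\dots,\xi_k]$ generated by given polynomials $P_i$, with exponents written in unary. Apply the construction to the operators $P_i(\partial_s)$, with $A$ also containing the exponents of $Q$. Take $q=\sum_\alpha Q_\alpha f_\alpha(s)$. A competitor changes $q$ by $Q(\partial_s)v_0$.

If $Q\in I$, no real or complex competitor changes $q$. Theorem \ref{thm:nec}, applied to a generic analytic truth, gives $\nu(q)=1$.

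If $Q\notin I$, Krull's intersection theorem gives a maximal ideal $\mathfrak m\subset\C[\xi]$ and an integer $e$ such that $Q\ne0$ in the finite-dimensional algebra $\C[\xi]/(I\,\C[\xi]+\mathfrak m^e)$. Choose a linear functional $\Lambda$ on this algebra with $\Lambda(Q)=1$, and put $v_0(s)=\operatorname{Re}\Lambda(\exp(s\cdot\xi))$. Then $P_i(\partial_s)v_0=0$ for all $i$, and $Q(\partial_s)v_0(0)=1$. The integer multiples of $v_0$ give competitors with infinitely many values of $\tilde q(x)$ at almost every $x$. Theorem \ref{thm:suff} gives $\nu(q)=\infty$.

Both decision problems are therefore EXPSPACE-hard.

\emph{Part (b).} There is a fixed $d$ such that no algorithm decides whether a polynomial $p\in\mathbb Z[\xi_1,\dots,\xi_d]$ has a zero in $\mathbb Z^d$ \cite{mat}. Let $k=2d$, and let $\Theta_l=s_{2l-1}\partial_{s_{2l}}-s_{2l}\partial_{s_{2l-1}}$ generate the rotations of the $l$th coordinate plane. Apply the construction to the single operator
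\[
P=p(-\mathrm i\Theta)\,p(\mathrm i\Theta),
\]
which has coefficients in $\mathbb Z[s]$. By \eqref{eq:pde}, the function $f_0$ is identifiable on the whole space exactly when $Pv_0=0$ has no nonzero smooth solution on $\R^k$.

Expand $v_0$ in a Fourier series in the $d$ polar angles. The operator $P$ multiplies the mode $a\in\mathbb Z^d$ by $p(a)p(-a)$. If $p$ has no integer zero, every mode of a solution vanishes, and so $v_0=0$. If $p(a)=0$, then
\[
v_0=\operatorname{Re}\prod_{l=1}^d\big(s_{2l-1}+\mathrm i\operatorname{sgn}(a_l)\,s_{2l}\big)^{|a_l|}
\]
is a nonzero solution. Hence $f_0$ is identifiable on the whole space if and only if $p$ has no integer zero.
\end{proof}

\end{document}
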